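# A Short Proof that Iteration Improves Document Classification using Reference Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labels for a text corpus can often be improved by fitting a classifier to them and labeling the corpus again. The paper *Document Classification using Reference Information* (DCRI) supports this practice with a theorem: in its two-class Noisy Vocabulary Model, one round of Multinomial Naive Bayes does not lower accuracy as the corpus grows. This note gives a short, self-contained proof. A Poisson identity gives a single formula for all the retrained word weights, from which their order can be read off. A two-line comparison lemma, applied twice, then gives the theorem. The argument also closes a gap in the last step of the original proof, and it covers weights fitted on the same corpus that is being relabeled.

## 1 Introduction

When no labeled documents are available, outside texts that describe each class can supply a first guess at the labels. Such texts are imperfect guides. Some words point to the same class as they do in the corpus (*consistent* words), some point to the wrong class (*corrupt* words), and some do not occur at all (*missing* words). The DCRI method fits Multinomial Naive Bayes (MNB) to the first guesses and uses the fitted model to relabel the corpus. Theorem 6.1 of [DCRI] states that, for two classes and a large corpus, the new labels are at least as accurate as the old ones. The purpose of this note is to prove that theorem more simply.

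### 1.1 Motivating Observation: Adding the Log-Odds to a Score

Suppose documents are classified by the sign of a score. Adding a positive multiple of the true log-odds to the score cannot hurt, because every label that changes moves to a class that is at least as probable. Retraining need not change the score in exactly this way. However, the observation also applies to the log-odds given only *part* of a document, provided the score depends only on that part. We show that retraining is, up to rescaling, two such moves. The first uses part of the document and the second uses all of it.

### 1.2 Contributions

**One Formula for the Weights (Lemma A.2).** The retrained weight of a word is the log-odds of the initial label after one extra copy of that word is inserted into a random document. This replaces Lemmas F.2–F.5 of [DCRI], including the comparison of eight conditional expectations in Lemma F.4.

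**Theorem: Iteration Improves Accuracy (Section 4).** The theorem follows from the order of the weights and the observation above. The whole proof is in Appendix A. It uses no result of [DCRI].

**Role of the Assumptions (Appendix B).** The original proof uses equally likely classes and more consistent than corrupt words, although its theorem statement does not list these conditions. We use the same conditions and show that the theorem fails if either is simply dropped.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the theorem and outlines its proof.

## 2 Related Work

**The Original Proof.** The only earlier argument for this theorem that we know of is Appendix F of [DCRI]. We keep two of its ideas: reducing to three weights by symmetry, and passing through an intermediate classifier. Our intermediate classifier is different. The final step there, Lemma F.6, uses only lower bounds on the corrupt and missing weights, and these do not suffice (Appendix B.2). Our weight formula also supplies the upper bounds.

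**Self-Training.** McCallum & Nigam (1999) bootstrap Naive Bayes from labels assigned by keywords. Guarantees for retraining on predicted labels go back to McLachlan (1975), who treats two Gaussian classes. Later results for Gaussian and related mixtures include Oymak & Gulcu (2020), Frei et al. (2021) and Das et al. (2024). Li & Yu (2014) bound the error of a majority vote that is reweighted once using its own output. These results concern other models and are not used here.

**Classical Tools.** The identity (6) below is the Poisson identity behind the method of Chen (1975). Lemma A.3 is a variant of the pointwise sign argument of Neyman & Pearson (1933), which also proves that the Bayes classifier is optimal (Devroye et al. (1996), Chapter 2). Both are proved below.

## 3 Data Generating Model: The Noisy Vocabulary Model

We write the classes $A,B$ of [DCRI] as $+1,-1$.

**Vocabulary.** Each word $v$ has a *side* $\sigma_v\in\{\pm1\}$ and a *type* $k_v\in\{1,0,-1\}$, meaning consistent, missing or corrupt. Each side has $G$, $M$ and $C$ words of these types, respectively. Pair each word with a *partner* of the same type on the other side. The reference information assigns $v$ to side $\rho_v=k_v\sigma_v$, where $0$ means absent.

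**Documents.** The corpus consists of $N$ independent copies of $(X,Y)$. The true label $Y$ is uniform on $\{\pm1\}$. Given $Y$, the word counts $X_v$ are independent Poisson variables with mean $\nu\lambda$ if $\sigma_v=Y$ and mean $\nu(1-\lambda)$ otherwise, where $\nu=L_0/(G+C+M)$. Equivalently, the length $L=\sum_vX_v$ is Poisson with mean $L_0$, and the words are then drawn independently. (These are the rates in Table 4 of [DCRI]. The display in its Section 6 misprints the two classes as identical.) Each document also carries independent fair signs $\varepsilon,\varepsilon'$ for breaking ties.

**Initial Label.** The reference distribution of class $y$ gives probability $\lambda/(G+C)$ to words with $\rho_v=y$ and $(1-\lambda)/(G+C)$ to words with $\rho_v=-y$. Missing words are skipped. The resulting log-likelihood ratio is a positive multiple of the integer $D=\sum_v\rho_vX_v$, so the initial label is

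$$Y^{(0)}=\operatorname{sgn}(D+\varepsilon/2).\tag{1}$$

**Iterated Label.** MNB estimates

$$\hat\theta_{y,v}=\frac{\sum_{n\le N}X_{nv}\,\mathbf 1\{Y_n^{(0)}=y\}}{\sum_{n\le N}L_n\,\mathbf 1\{Y_n^{(0)}=y\}}\tag{2}$$

and gives word $v$ the weight $\log(\hat\theta_{+1,v}/\hat\theta_{-1,v})$. The label $Y_n^{(1)}$ is the sign of the total weight of document $n$, with ties broken by $\varepsilon_n'$. By Lemma A.2, the weights are almost surely finite for large $N$ and converge. We write $W$ for the total weight of a document under the limiting weights, and $Y^{(1)}$ for the corresponding label.

**Parameters.** Throughout, $L_0>0$, $\tfrac12<\lambda<1$, $M\ge0$ and $G>C\ge0$. This is the setting of the original proof. It uses $\lambda<1$ in Lemma F.1, the symmetry of the two classes in Lemma F.2, and $G>C$ in Lemma F.4.

## 4 Theoretical Property: Iteration Improves Accuracy

**Theorem 4.1** (Theorem 6.1 of [DCRI]). *In the model of Section 3,*

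$$P(Y=Y^{(0)})\le P(Y=Y^{(1)}).\tag{3}$$

*Moreover, almost surely,*

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf 1\{Y_n=Y_n^{(0)}\}\le\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbf 1\{Y_n=Y_n^{(1)}\}.\tag{4}$$

The original statement has a limit on the right of (4) and identifies (4) with (3) by the law of large numbers. That identification is immediate if the limiting weights are used. With the fitted weights, a document with $W=0$ need not have a limiting label. We therefore bound the lower limit, which gives the original inequality whenever the limit exists.

To describe the proof, let

$$S_k=\sum_{v:\,k_v=k}\sigma_vX_v,\qquad H=S_1+S_{-1}.$$

The initial score is $D=S_1-S_{-1}$. The proof has three ingredients, stated and proved in Appendix A.

1. **Lemma A.1** gives the log-odds of $Y$ from the whole document and from two partial views of it. From the whole document, it is a positive multiple of $H+S_0$.

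2. **Lemma A.2** shows that
$$W=cD+sH+mS_0,\qquad\text{where } c,s,m>0\text{ and }m-s<c.\tag{5}$$

3. **Lemma A.3** makes the observation of Section 1.1 precise.

To combine them, subtract $\min(s,m)\,(H+S_0)$ from $W$, and call the result $U$. The score $W$ is at least as accurate as $U$, since their difference is a positive multiple of the full log-odds. The score $U$ involves only $(D,H)$ or only $(D,S_0)$. In either case, one of the partial views shows that it is at least as accurate as $D$.

## 5 Conclusion

In the two-class Noisy Vocabulary Model, the value of iteration comes from two facts. Inserting one word shifts the initial vote by $1$, $0$ or $-1$, and this orders the retrained weights. Weights ordered in this way can be reached from the initial vote by two moves, neither of which can lower accuracy.

## References

[DCRI] *Document Classification using Reference Information.* Manuscript; no authors are named in the version consulted.

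L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3:534–545, 1975.

R. Das, I. S. Dhillon, A. Epasto, A. Javanmard, J. Mao, V. Mirrokni, S. Sanghavi and P. Zhong. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805, 2021.

H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.

A. McCallum and K. Nigam. Text classification by bootstrapping with keywords, EM and shrinkage. In *Unsupervised Learning in Natural Language Processing*, 1999.

G. J. McLachlan. Iterative reclassification procedure for constructing an asymptotically optimal rule of allocation in discriminant analysis. *Journal of the American Statistical Association*, 70:365–369, 1975.

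J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

## A Appendix to Section 4: Proof of the Theorem

Write $D=R_+-R_-$, where $R_\pm$ is the total count of words with $\rho_v=\pm1$. Given $Y$, these are independent Poisson variables. Their means are $(\mu,\mu')$ if $Y=1$ and $(\mu',\mu)$ if $Y=-1$, where

$$\mu=\nu\big(\lambda G+(1-\lambda)C\big),\qquad\mu'=\nu\big((1-\lambda)G+\lambda C\big).$$

Put $\varphi=\log(\mu/\mu')$ and $\kappa=\log\frac{\lambda}{1-\lambda}$. Then $0<\varphi\le\kappa$, because $\mu-\mu'=\nu(2\lambda-1)(G-C)>0$ and $\lambda\mu'-(1-\lambda)\mu=\nu(2\lambda-1)C\ge0$.

**Lemma A.1** (Log-Odds). *The log-odds $\log\frac{P(Y=1\mid O)}{P(Y=-1\mid O)}$ are as follows, where each observation $O$ also includes $\varepsilon,\varepsilon'$.*

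| View | Observation $O$ | Log-odds |
|---|---|---|
| (a) | all counts | $\kappa(H+S_0)$ |
| (b) | counts of non-missing words | $\kappa H$ |
| (c) | $R_+$, $R_-$ and counts of missing words | $\varphi D+\kappa S_0$ |

*Proof.* Suppose two independent Poisson counts have means $(u,u')$ in class $1$ and $(u',u)$ in class $-1$. Their likelihood ratio at $(x,x')$ is $(u/u')^{x-x'}$. Each view consists of conditionally independent pairs of this kind, namely counts of partner words or $(R_+,R_-)$. Multiply their ratios, and recall that the prior is uniform. $\square$

**Lemma A.2** (Iterated Weights). *The fitted weights converge almost surely to finite limits, and $W=w_1S_1+w_0S_0+w_{-1}S_{-1}$ with*

$$w_{-1}<w_0<w_1,\qquad w_k+w_{-k}>0\quad(k=0,1).$$

*Hence (5) holds with $c=(w_1-w_{-1})/2$, $s=(w_1+w_{-1})/2$ and $m=w_0$.*

*Proof.* By the strong law, $\hat\theta_{y,v}\to E[X_v;Y^{(0)}=y]\,/\,E[L;Y^{(0)}=y]$. Swapping all partners while negating $Y$ and $\varepsilon$ preserves the joint law, and it negates $D$ and $Y^{(0)}$. So the denominator does not depend on $y$, and partners have opposite limiting weights. It remains to treat a word $v$ of side $+1$ and type $k$.

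For $k\in\{-1,0,1\}$, define

$$p_k^\pm=P(D+k+\varepsilon/2>0\mid Y=\pm1),\qquad q_k=\lambda p_k^++(1-\lambda)p_k^-.$$

A Poisson variable $Z$ satisfies $nP(Z=n)=E[Z]\,P(Z=n-1)$. Hence, for bounded $f$,

$$E[Zf(Z)]=E[Z]\,E[f(Z+1)].\tag{6}$$

Apply (6) to $X_v$, conditionally on $Y$, $\varepsilon$ and the other counts. One extra copy of $v$ adds $k$ to $D$, so $E[X_v;Y^{(0)}=1]=\nu q_k/2$. Since $E[X_v]=\nu/2$, the limiting weight of $v$ is

$$w_k=\log\frac{q_k}{1-q_k}.$$

(If no word has type $k$, then $S_k=0$ and we define $w_k$ by this formula.) In each class, $D$ takes every integer value with positive probability. Therefore $0<q_{-1}<q_0<q_1<1$, so the weights are finite and ordered as claimed.

Given $Y=\pm1$, the score $D$ has the law of $Z_1-Z_2\pm Z_3$, where the $Z_i$ are independent Poisson variables with means $\mu',\mu',\mu-\mu'$. Thus $p_k^+>p_k^-$, with strictness coming from the event $\{Z_1=Z_2,\ Z_3\ge2\}$. The symmetry above gives $1-p_{-k}^\pm=p_k^\mp$, so

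$$q_k-(1-q_{-k})=(2\lambda-1)(p_k^+-p_k^-)>0.$$

This says that $w_k>-w_{-k}$. $\square$

**Lemma A.3** (Comparison). *Let $T,T'$ be real functions of a discrete observation $O$. Suppose the log-odds of $Y$ given $O$ equal $aT'-bT$ with $a,b\ge0$. If $o$ is a value of $O$, and $i,j\in\{\pm1\}$ satisfy $iT(o)\ge0$ and $jT'(o)\ge0$, then*

$$P(O=o,\,Y=j)\ge P(O=o,\,Y=i).$$

*In particular, summing over $o$, the sign of $T'$ is at least as accurate as the sign of $T$ under any tie-breaking rules determined by $O$.*

*Proof.* There is nothing to prove if $i=j$. Otherwise $jT(o)\le0\le jT'(o)$, so $j$ times the log-odds at $o$ is nonnegative. $\square$

**Proof of Theorem 4.1.** Let $t=\min(s,m)>0$ and

$$U=W-t(H+S_0)=cD+(s-t)H+(m-t)S_0.$$

Let $\tilde Y$ be the sign of $U$, with ties broken by $\varepsilon$.

**Step 1: $P(Y=Y^{(0)})\le P(Y=\tilde Y)$.** If $m=s$, then $U=cD$ and $\tilde Y=Y^{(0)}$. Otherwise, apply Lemma A.3 with $T=D$ and $T'=U$, as follows.

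- If $m<s$, then $U=cD+(s-m)H$. Both $D$ and $U$ are functions of view (b), whose log-odds are
$$\kappa H=\frac{\kappa}{s-m}\,(U-cD).$$

- If $m>s$, then $U=cD+(m-s)S_0$. Both $D$ and $U$ are functions of view (c), whose log-odds are
$$\varphi D+\kappa S_0=\frac{\kappa}{m-s}\,U-\Big(\frac{\kappa c}{m-s}-\varphi\Big)D.$$
The bracket is nonnegative because $c>m-s$ and $\kappa\ge\varphi$.

**Step 2: $P(Y=\tilde Y)\le P(Y=Y^{(1)})$.** The log-odds in view (a) are $\frac{\kappa}{t}(W-U)$, so Lemma A.3 applies with $T=U$ and $T'=W$. This proves (3).

**Step 3: Fitted Weights.** Let $O$ be view (a). Let $\pi(o,y)=P(O=o,Y=y)$, and let $\pi_N(o,y)$ be the corresponding frequency in the corpus. Let $J_N(o)$ be the label that the fitted classifier gives to $o$. Almost surely, the weights converge and $\pi_N\to\pi$ at each of the countably many pairs $(o,y)$.

On this event, each $o$ satisfies $J_N(o)W(o)\ge0$ for all large $N$ (trivially so if $W(o)=0$). Lemma A.3, applied as in Step 2, gives $\liminf_N\pi_N(o,J_N(o))\ge\pi(o,\tilde Y(o))$. By Fatou's lemma and Step 1,

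$$\liminf_{N\to\infty}\sum_o\pi_N(o,J_N(o))\ge P(Y=\tilde Y)\ge P(Y=Y^{(0)}).$$

The first expression is the right side of (4). By the strong law, the last is its left side. $\square$

## B Appendix to Sections 2 and 3: Assumptions and the Original Argument

Nothing in this appendix is needed for the proof of Theorem 4.1.

### B.1 The Assumptions

**Strictness.** Inequality (3) is strict when $C+M>0$. Take $\varepsilon=-1$ and a document consisting either of one missing word, or of one consistent and one corrupt word, all of side $+1$. It has $D=0$, $H+S_0>0$ and $W>0$. Its label therefore changes from $-1$ to $+1$, in Step 1 if $U>0$ and in Step 2 otherwise. In either case the log-odds used in that step are strictly positive at this document, so that step is strict.

**More Consistent than Corrupt Words.** Exchanging the two reference distributions and negating $\varepsilon,\varepsilon'$ exchanges $G$ with $C$ and negates both $Y^{(0)}$ and $Y^{(1)}$. So for $G<C$, inequality (3) is reversed, strictly if $G+M>0$. For $G=C>0$ we have $\mu=\mu'$, so $D$ is independent of $Y$. The computation in Lemma A.2 then gives $W=w_1D$, and both sides of (3) equal $\tfrac12$.

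**Equally Likely Classes.** Suppose $P(Y=1)=\gamma>\tfrac12$. Take $G=1$ and $C=M=0$, and let $L_0\to0$. Put $p=\gamma\lambda+(1-\gamma)(1-\lambda)>\tfrac12$ and $h=\lambda(1-\lambda)$.

The count vectors $(1,0)$, $(0,1)$ and $(1,1)$ have probabilities asymptotic to $pL_0$, $(1-p)L_0$ and $hL_0^2$. Documents of length at least three contribute $O(L_0^3)$ to probabilities and expected counts. So the limiting fitted distributions of classes $+1$ and $-1$ give the word of the opposite side the probabilities

$$\delta\sim\frac{hL_0}{2p}\qquad\text{and}\qquad\delta'\sim\frac{hL_0}{2(1-p)}.$$

For small $L_0$ we have $\delta<\delta'<\tfrac12$, and hence $\delta(1-\delta)<\delta'(1-\delta')$. Among documents of length at most two, only $(1,1)$ is then treated differently after retraining. It goes to class $-1$ instead of being decided by a coin, although its posterior probability of class $+1$ is $\gamma$. Accuracy falls by $(\gamma-\tfrac12)hL_0^2+O(L_0^3)$, so (3) fails for small $L_0$.

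### B.2 The Last Step of the Original Argument

In our notation, Lemma F.6 of [DCRI] derives the theorem from $w_1>0$, $w_{-1}\ge-w_1$ and $w_0\ge0$ alone. These bounds are not enough. Take $C=0$ and fix $\nu$, $\lambda$ and $M>0$. Choose $G$ so large that the initial error is below $P(YS_0<0)$, which is positive and does not depend on $G$. As $\beta\to\infty$, the error of the score $S_1+\beta S_0$ tends to a limit of at least $P(YS_0<0)$. For large $\beta$, this score satisfies the three bounds but is less accurate than the initial one.

The pointwise claim in Step 2 of that lemma also fails for the actual weights when $C,M>0$. The claim is that $w_1S_1+w_{-1}S_{-1}<0<W$ forces $S_1+S_0+S_{-1}>0$. These three linear forms in $(S_1,S_0,S_{-1})$ are linearly independent, since $w_0>0$ and $w_1\ne w_{-1}$. Every strict sign pattern therefore occurs at some integer point, and every integer point has positive probability. The proof in Appendix A avoids this obstacle by making its first comparison on a partial view of the document.
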